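# Bounded Regret in Bayesian Dynamic Pricing: An Elementary Proof for the Binary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to one customer after another without knowing which of two demand curves governs their responses. Harrison, Keskin, and Zeevi (2012) showed that the total expected revenue loss is finite if the seller prices myopically while avoiding a neighborhood of the point where the curves cross. We prove their theorem, under the same assumptions, in three short steps. The loss after any sales history is at most a constant times the geometric mean of that history's two probabilities, and the sum of these geometric means shrinks by a fixed factor in each period. The proof needs no concentration inequality, martingale theory, or regularity of the myopic price, and it gives an explicit constant. The same steps handle neighborhoods that shrink like $t^{-\alpha}$ for every $\alpha<1/2$, extending the original range $\alpha<1/4$.

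*Key words:* dynamic pricing; Bayesian learning; myopic policy; bounded regret; Bhattacharyya coefficient

## 1. Introduction

This paper revisits a basic guarantee in the theory of pricing with unknown demand. A seller who always maximizes immediate expected revenue may drift toward a price that reveals nothing, and then lose money forever. Harrison, Keskin, and Zeevi (2012), hereafter HKZ, proved that with two candidate demand curves a small repair suffices. If prices near the uninformative one are forbidden, while both potentially optimal prices remain allowed, then the expected loss is bounded uniformly in the horizon. This is their Theorem 3, and our aim is to give it an elementary proof.

### 1.1. Overview of the Problem and Approach

The original proof has two parts. The first shows that beliefs converge exponentially fast. It splits the log-likelihood ratio into a drift and a martingale, bounds the drift by Pinsker's inequality, and controls the martingale by the Azuma–Hoeffding inequality. The second part converts errors in beliefs into lost revenue. It uses the implicit function theorem, Taylor expansions of the price and revenue functions, and Markov's inequality for beliefs outside the range of those expansions.

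Our approach avoids asking how the myopic price depends on the belief. The seller is always free to charge the price that is optimal for one curve, and then loses only if the other curve is true. The myopic price does at least as well as both of these options. Its loss is therefore bounded by the smaller of two numbers, and hence by their geometric mean. Geometric means of likelihoods update by multiplication, so summing over all sales histories produces a geometric series. One comparison and one identity thus replace the two parts of the original argument.

### 1.2. Related Literature

In economics, Rothschild (1974) and McLennan (1984) showed that a seller who discounts the future may rationally fail to learn the demand curve. HKZ traced a similar failure to myopia and introduced the policies studied here. Their paper is the closest antecedent of this one, and it contains the only earlier proof of their theorem known to us.

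Several later papers treat finitely many demand or reward models. Tehrani et al. (2012) obtain bounded regret by an argument that they present as simpler than that of HKZ. They analyze a different policy, which chooses among finitely many prices by a likelihood ratio test, and they rely on Hoeffding's inequality. Cheung et al. (2017) study a seller who may change the price only a limited number of times. Slivkins et al. (2025) characterize when a greedy algorithm succeeds in finite structured bandits, with logarithmic regret in the favorable case.

The tools we use come from statistics and are not new. Bounding a minimum by a geometric mean is the classical way to estimate the error of a Bayes test through the coefficient of Bhattacharyya (1943); see Kailath (1967). The multiplicative behavior of this coefficient is central to Kakutani (1948). Square roots and other powers of likelihood ratios are used to prove convergence of beliefs by Walker (2004) and Frick et al. (2023). Related error exponents are studied by Nitinawarat et al. (2013) for adaptively chosen experiments, and by Park and Lee (2026) for the regret of finite Bayesian decision problems. Our contribution is to apply the testing bound directly to the revenue loss of the constrained myopic policy, which removes the need to analyze its price function or its belief process.

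### 1.3. Overview of the Analysis and Main Results

Section 2 sets out the model, and §3 states the main theorem. Sections 4 and 5 record by-products: a rate of learning, a wider range of shrinking constraints, and the HKZ guarantee for the unconstrained policy. Section 6 concludes. Proofs appear in the appendices. Appendix A is the entire proof of the main theorem and uses only the definitions and elementary facts in §§2 and 3.

## 2. Problem Formulation and Preliminaries

### 2.1. Basic Model Elements

The model and assumptions are those of HKZ. Prices lie in $[l,u]$, where $0\le l<u<\infty$. Under hypothesis $i\in\{0,1\}$, a customer who is offered price $p$ buys with probability $\rho_i(p)$, which yields expected revenue $r_i(p):=p\rho_i(p)$. Hypothesis 1 has prior probability $q_0\in(0,1)$.

Each $\rho_i$ is continuously differentiable and strictly decreasing, with strictly increasing elasticity $\varepsilon_i(p):=-p\rho_i'(p)/\rho_i(p)$. The maximizers $p_i^*$ of $r_i$ satisfy $l<p_0^*<p_1^*<u$. The two curves agree at an *incumbent price* $\hat p\in[p_0^*,p_1^*]$.

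On $[l,u)$ we have $\rho_i>0$ and $r_i'=\rho_i\,(1-\varepsilon_i)$. Since $r_i'(p_i^*)=0$, it follows that

$$
r_i'>0 \ \text{ on } [l,p_i^*) \qquad\text{and}\qquad r_i'<0 \ \text{ on } (p_i^*,u). \tag{1}
$$

### 2.2. Histories, Beliefs, and Pricing Policies

A *history* is a finite string $x$ of ones (sales) and zeros (refusals). Its length is $|x|$, and its two one-step extensions are $x1$ and $x0$. A *policy* is a sequence of maps $\pi_t:[0,1]\to[l,u]$. After history $x$ it charges $p_x:=\pi_{|x|+1}(q(x))$, where $q(x)$ is the posterior probability of hypothesis 1.

The probability $P_i(x)$ of history $x$ under hypothesis $i$ is given by $P_i(\varnothing)=1$ and

$$
P_i(x1)=P_i(x)\,\rho_i(p_x),\qquad P_i(x0)=P_i(x)\,[1-\rho_i(p_x)]. \tag{2}
$$

Bayes' rule reads

$$
q(x)=\frac{q_0P_1(x)}{Z(x)},\qquad\text{where } Z(x):=(1-q_0)P_0(x)+q_0P_1(x). \tag{3}
$$

A history with $Z(x)=0$ contributes nothing to any sum below, and for definiteness we set $q(x)=q_0$ there.

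### 2.3. Performance Metrics

Let $g_i(p):=1-r_i(p)/r_i(p_i^*)$ be the fraction of ideal revenue lost at price $p$ under hypothesis $i$. Then $0\le g_i\le 1$ and $g_i(p_i^*)=0$. The regret over $T$ periods, as defined in Equation (8) of HKZ, is

$$
\Delta_i(T)=\sum_{|x|<T}P_i(x)\,g_i(p_x). \tag{4}
$$

It is nondecreasing in $T$, with limit $\Delta_i(\infty)$. Our bounds involve the positive constants

$$
c_0:=(1-q_0)\,r_0(p_0^*),\qquad c_1:=q_0\,r_1(p_1^*).
$$

### 2.4. Myopic Policies

Write $r_q:=(1-q)r_0+qr_1$ and $A_\epsilon:=\{p\in[l,u]:|p-\hat p|\ge\epsilon\}$. Each of the following policies charges a maximizer of $r_q$ when the belief is $q$.

- The *myopic Bayesian policy* (MBP) maximizes over $[l,u]$.
- Its *constrained* variant CMBP($\epsilon$) maximizes over $A_\epsilon$.
- Its *flexibly constrained* variant FMBP($\epsilon_1,\epsilon_2,\dots$) maximizes over $A_{\epsilon_t}$ in period $t$.

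HKZ select the largest maximizer. Our results hold for any selection.

## 3. Analysis of the Constrained Policy (CMBP)

The similarity of the two hypotheses at price $p$ is measured by the *Bhattacharyya coefficient*

$$
B(p):=\sqrt{\rho_0(p)\rho_1(p)}+\sqrt{[1-\rho_0(p)][1-\rho_1(p)]}.
$$

The following result is Theorem 3 of HKZ, with an explicit constant.

**Theorem 1 (Bounded Regret of CMBP).** *Let $\epsilon>0$ be such that $p_0^*,p_1^*\in A_\epsilon$, and let $\beta$ be the maximum of $B$ on $K:=A_\epsilon\cap[p_0^*,p_1^*]$. Then $\beta<1$, and under CMBP($\epsilon$),*

$$
c_0\,\Delta_0(\infty)+c_1\,\Delta_1(\infty)\le\frac{\sqrt{c_0c_1}}{1-\beta}. \tag{5}
$$

*In particular, $\Delta_i(\infty)\le\sqrt{c_{1-i}/c_i}\,/(1-\beta)<\infty$ for $i=0,1$.*

Such an $\epsilon$ exists exactly when $\hat p$ differs from both $p_0^*$ and $p_1^*$, which is the condition imposed by HKZ.

**Remark.** The proof uses differentiability and the elasticity assumption only to know that each $\rho_i$ is continuous and that $r_i$ rises strictly up to $p_i^*$ and falls strictly afterward. It therefore also covers demand curves with kinks. The expansions in the original proof involve higher derivatives and a strict second-order condition, which go beyond the assumptions of §2.1. Neither is needed here.

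## 4. Discriminative Policies and Their Rate of Learning

Theorem 1 does not require an estimate on beliefs, but one follows from the same calculation. Let $q_t$ be the belief after $t$ periods, and let $\mathbb E_i$ denote expectation under hypothesis $i$.

**Proposition 1 (Rate of Learning).** *At every price, $B^2\le 1-(\rho_0-\rho_1)^2$. Moreover, suppose that every price a policy charges in period $k$ satisfies $|\rho_0-\rho_1|\ge\delta_k\ge0$, and put $E_t:=\exp\big(-\tfrac12\sum_{k=1}^t\delta_k^2\big)$. Then, for all $t\ge0$,*

$$
\sum_{|x|=t}\sqrt{P_0(x)P_1(x)}\le E_t \tag{6}
$$

*and*

$$
(1-q_0)\,\mathbb E_0[q_t]=q_0\,\mathbb E_1[1-q_t]\le\tfrac12\sqrt{q_0(1-q_0)}\;E_t. \tag{7}
$$

Constant $\delta_k$ gives Proposition 7 of HKZ. For $\delta_k=\delta k^{-\alpha}$ with $0\le\alpha<1/2$, we get $E_t\le\exp(-\tfrac12\delta^2t^{1-2\alpha})$, whereas their Lemma A.1 has the power $t^{1-4\alpha}$.

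The first assertion also makes (5) easy to evaluate. In the linear example of HKZ, $\rho_0(p)=1.4-0.9p$, $\rho_1(p)=0.8-0.3p$, and $q_0=1/2$, so that $\hat p=1$ and $c_0/c_1=49/48$. With $\epsilon=0.2$ the curves differ by at least $0.12$ on $K$, which gives $1/(1-\beta)<139$. The average of $\Delta_0(\infty)$ and $\Delta_1(\infty)$ is therefore less than 71. The simulations of HKZ indicate a value near 7, so the constant is conservative by a factor of about ten in this example.

## 5. Shrinking Constraints and the Unconstrained Policy

To treat constraints that change over time, define

$$
\kappa:=\frac1u\,\min\{r_1'(p)-r_0'(p):\ p_0^*\le p\le p_1^*\}.
$$

**Theorem 2 (Bounded Regret of FMBP).** *Suppose that $\epsilon_t>0$ and $p_0^*,p_1^*\in A_{\epsilon_t}$ for all $t$. Then $\kappa>0$, and under FMBP($\epsilon_1,\epsilon_2,\dots$),*

$$
c_0\,\Delta_0(\infty)+c_1\,\Delta_1(\infty)\le\sqrt{c_0c_1}\,\sum_{t=0}^\infty\exp\Big(-\frac{\kappa^2}{2}\sum_{k=1}^t\epsilon_k^2\Big). \tag{8}
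$$

*In particular, both regrets are finite if $\epsilon_t=\epsilon_1t^{-\alpha}$ with $0\le\alpha<1/2$.*

Theorem 4 of HKZ establishes finiteness for $0<\alpha<1/4$. Our last result recovers their Theorem 2, which describes a case where no constraint is needed.

**Theorem 3 (Bounded Regret of the MBP).** *Suppose that there is no $q\in[0,1]$ for which $\hat p$ maximizes $r_q$ over $[l,u]$. Then $\Delta_0(\infty)$ and $\Delta_1(\infty)$ are finite under the MBP.*

## 6. Summary of Main Contributions

This paper provides (a) a short, self-contained proof of the HKZ bounded-regret theorem; (b) an explicit constant that involves no derivatives of the demand curves; and (c) an extension of the permitted shrinkage rates from $\alpha<1/4$ to $\alpha<1/2$. We do not claim that the constant in (b) or the range in (c) is best possible.

The proof also shows what each condition on the constraint is for. Allowing $p_0^*$ and $p_1^*$ keeps prices between them and bounds the loss at each history by a geometric mean. Excluding a neighborhood of $\hat p$ then makes those geometric means summable.

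## Appendix A. Proof of Theorem 1

Put $w_i(x):=c_iP_i(x)$ and $h(x):=\sqrt{w_0(x)w_1(x)}$.

*Step 1: Every price charged is informative.* By (1), both revenue functions are strictly larger at $p_0^*$ than at any lower price, and strictly larger at $p_1^*$ than at any higher price. These two prices are allowed, so $p_x\in K$ for every $x$.

Again by (1), the function $r_1(p)-r_0(p)=p\,[\rho_1(p)-\rho_0(p)]$ is strictly increasing on $[p_0^*,p_1^*]$, so $\hat p$ is its only zero there. Thus $\rho_0\ne\rho_1$ on $K$, and the inequality of arithmetic and geometric means gives

$$
B<\frac{\rho_0+\rho_1}{2}+\frac{(1-\rho_0)+(1-\rho_1)}{2}=1\quad\text{on }K.
$$

Since $B$ is continuous and $K$ is compact, $\beta<1$.

*Step 2: The weighted loss at $x$ is at most $h(x)$.* By (3),

$$
w_0(x)g_0(p)+w_1(x)g_1(p)=w_0(x)+w_1(x)-Z(x)\,r_{q(x)}(p),
$$

so $p_x$ minimizes the left side over the allowed prices. That side is at most $w_0(x)$ at $p=p_1^*$, and at most $w_1(x)$ at $p=p_0^*$. Hence

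$$
w_0(x)g_0(p_x)+w_1(x)g_1(p_x)\le\min\{w_0(x),w_1(x)\}\le h(x). \tag{A1}
$$

*Step 3: Summation over histories.* By (2),

$$
h(x1)+h(x0)=B(p_x)\,h(x). \tag{A2}
$$

Since $B(p_x)\le\beta$ and $h(\varnothing)=\sqrt{c_0c_1}$, induction gives $\sum_{|x|=t}h(x)\le\sqrt{c_0c_1}\,\beta^t$. Summing (A1) over all histories and using (4), we obtain

$$
c_0\,\Delta_0(\infty)+c_1\,\Delta_1(\infty)\le\sum_{t=0}^\infty\sum_{|x|=t}h(x)\le\frac{\sqrt{c_0c_1}}{1-\beta}.\qquad\square
$$

## Appendix B. Proofs of Proposition 1 and Theorems 2 and 3

**Proof of Proposition 1.** Fix a price and write $\rho_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. Then

$$
B=\cos(\theta_0-\theta_1),\qquad \rho_0-\rho_1=\sin(\theta_0+\theta_1)\sin(\theta_0-\theta_1),
$$

so $B^2+(\rho_0-\rho_1)^2\le1$. Every price charged in period $k$ therefore has $B\le\exp(-\delta_k^2/2)$. Identity (A2) holds for any policy, and (6) follows from it by induction on $t$.

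Next put $a(x):=(1-q_0)P_0(x)$ and $b(x):=q_0P_1(x)$. By (3), both $(1-q_0)\mathbb E_0[q_t]$ and $q_0\mathbb E_1[1-q_t]$ equal

$$
\sum_{|x|=t,\ Z(x)>0}\frac{a(x)b(x)}{a(x)+b(x)}.
$$

Each term is at most $\frac12\sqrt{a(x)b(x)}$, so (6) implies (7). $\square$

**Proof of Theorem 2.** By (1), we have $r_1'\ge0\ge r_0'$ on $[p_0^*,p_1^*]$, and the two derivatives do not vanish at the same point. They are continuous, so $\kappa>0$. Since $r_1-r_0$ vanishes at $\hat p$, every $p\in[p_0^*,p_1^*]$ satisfies

$$
|\rho_1(p)-\rho_0(p)|\ge\frac{|r_1(p)-r_0(p)|}{u}\ge\kappa\,|p-\hat p|.
$$

As in Step 1 of Appendix A, the price in period $k$ lies in $A_{\epsilon_k}\cap[p_0^*,p_1^*]$. Hence (6) holds with $\delta_k=\kappa\epsilon_k$.

Step 2 requires only that the price maximize $r_{q(x)}$ over a set containing $p_0^*$ and $p_1^*$, so (A1) remains valid. Summing it over all histories and applying (6) gives (8).

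Finally, let $\epsilon_k=\epsilon_1k^{-\alpha}$ with $0\le\alpha<1/2$. Then $\sum_{k=1}^t\epsilon_k^2\ge\epsilon_1^2t^{1-2\alpha}$, so the series in (8) converges. $\square$

**Proof of Theorem 3.** The pairs $(q,p)$ such that $r_q(p)\ge r_q(p')$ for all $p'\in[l,u]$ form a closed subset of $[0,1]\times[l,u]$. Its projection $K'$ onto the price coordinate is therefore compact. The set $K'$ contains every price that the MBP charges. It lies in $[p_0^*,p_1^*]$ by (1), and it excludes $\hat p$ by hypothesis. The three steps of Appendix A now apply with $K'$ in place of $K$ and with $[l,u]$ as the set of allowed prices. They yield (5) with $\beta=\max_{K'}B<1$. $\square$
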